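# Output Feedback Performance Recovery for Uncertain Non-Minimum Phase Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when output feedback can reproduce the trajectories of a state feedback design despite persistent matched uncertainty. The plant is a single-input, single-output system in the normal form. Its internal dynamics, and the term that couples them to the output, are known and real analytic. The rest of the drift is an unknown function of time, the output and its derivatives. The high-frequency gain is bounded away from zero and is unknown, even in sign. Bounds on sufficiently many derivatives of both unknown functions are given. We prove that a globally stabilizing design can be recovered semi-globally, to any accuracy, if and only if it depends on the internal state only through certain Lie derivatives of the coupling term. We also characterize semi-global practical stabilizability. Necessity holds for all causal controllers, and sufficiency is proved with a sampled-data controller. A right-half-plane zero rules out recovery for a linear plant, but typically not for a nonlinear one: for any plant of our class with such a zero, almost every polynomial perturbation of the coupling term makes every globally stabilizing design recoverable with bounded control. For relative degree $\rho$, this requires $\rho+2$ bounded derivatives of the uncertainty, a number that is sharp when the internal dynamics are driven by the output alone.

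## 1 Introduction

High-gain observers recover the trajectories of a state feedback design as well as its stability [1]. For minimum phase systems, an extended high-gain observer does so even when the drift and the high-frequency gain are uncertain and a disturbance acts persistently [2]. In linear systems the minimum phase condition cannot be removed [3], [4]. An unstable zero mode affects the output exactly as a matched disturbance does, and no observer can tell the two apart. One might expect the same limitation whenever the zero dynamics of a nonlinear system are unstable.

Several papers address non-minimum phase nonlinear systems. Papers [5] and [6] achieve robust semi-global stabilization, starting from a dynamic stabilizer of an auxiliary system. Boker and Khalil [7] start instead from a full state feedback design. Their extended high-gain observer extracts the term $\sigma$ that couples the internal state to the output, and a Kalman filter uses $\sigma$ as a virtual output. They assume an exact model that is linear in the internal state, an input-to-state stability condition, and bounds on a Riccati solution along the closed-loop motion. The trajectories they recover are those of the loop containing the Kalman filter. A matched disturbance would be added to $\sigma$ and would corrupt this virtual output.

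Other work bears on our method. For known models, paper [8] characterizes regulability through the simultaneous control of indistinguishable states. Papers [9], [10] and [11] use probing inputs to stabilize known systems that are not uniformly observable. Paper [12] obtains an additional Lie derivative of the output by signal injection. Paper [13] gives a local observability test for systems with unknown inputs that are functions of time. None of these papers treats trajectory recovery under persistent uncertainty.

In this work, we characterize recovery for real analytic single-input, single-output normal forms. The high-frequency gain is unknown, and the drift contains an unknown function of time and the external state. Both are assumed to have enough bounded derivatives. The idea is that a small closed excursion of the external state leaves no trace in the unknown function, but it displaces the internal state. Derivatives of $\sigma$ along such displacements can therefore be measured in spite of the uncertainty. We show that these derivatives, with their own Lie derivatives, carry all the information about the internal state on which a controller can rely. Three results follow.

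- Semi-global practical stabilization is possible if and only if states carrying the same information can be controlled simultaneously. For stabilizable plants that are linear in the internal state, and for one further class, this reduces to stability of a hidden part of the zero dynamics.
- A globally stabilizing design is recoverable if and only if it uses only this information.
- If the linearization has a zero in the open right half-plane, then after almost every polynomial perturbation of $\sigma$, all globally stabilizing designs are recoverable.

These results do not contain [2] or [7]. Neither paper needs analyticity, [2] lets the unknown drift depend on the internal state, and [7] lets the control enter the internal dynamics.

Section 2 states the problem, introduces the new virtual outputs, and shows what the uncertainty can conceal. Section 3 constructs the controller and proves three theorems. Section 4 revisits the example of [7], and Section 5 concludes.

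## 2 Preliminaries

### 2.1 Problem Formulation

Consider the system
$$\dot\eta=f(\eta,\xi),\tag{1}$$
$$\dot\xi=A\xi+B[\sigma(\eta,\xi)+a(t,\xi)+b(t,\eta,\xi)u],\tag{2}$$
$$y=C\xi,\tag{3}$$
where $\eta\in R^{n-\rho}$, $\xi\in R^\rho$, and $u,y\in R$. The triple $(A,B,C)$ is a chain of $\rho\ge1$ integrators, so $\xi_i=y^{(i-1)}$. We write $x=(\eta,\xi)$ and $\mathcal B_r=\{\|x\|\le r\}$.

**Assumption 1.** The functions $f$ and $\sigma$ are known and real analytic on $R^n$, and $f(0,0)=0$.

The functions $a$ and $b$ are unknown. Given an integer $k\ge1$ and a function $L:(0,\infty)\to[1,\infty)$, let $\mathcal U(k,L)$ be the set of $C^{k-1}$ pairs $(a,b)$ such that, on each set $[0,\infty)\times\mathcal B_r$,

- $|b|\ge1/L(r)$;
- the partial derivatives of $a$ and $b$ of orders $0,\dots,k-1$ are bounded by $L(r)$ and have Lipschitz constant $L(r)$.

We then say that the uncertainty has $k$ bounded derivatives. It need not be analytic or small, and $a$ need not vanish at $\xi=0$.

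A *controller* is any causal map from $y$ to a locally integrable $u$. It *guarantees* a bound if the closed loop has a solution on $[0,\infty)$ and every solution, on any interval $[0,T]$, satisfies the bound. Class $\mathcal{KL}$ functions are taken to satisfy $\beta(r,0)\ge r$.

### 2.2 State Feedback

Every solution of (1)–(2) is a solution of
$$\dot x=F(x)+Gv,\qquad F=\begin{bmatrix}f(\eta,\xi)\\A\xi\end{bmatrix},\quad G=\begin{bmatrix}0\\B\end{bmatrix},\tag{4}$$
with $v=\dot\xi_\rho$. Solutions of (4) depend continuously on $v\in L^1$. If $x$, $a$ and $b$ were available, the control $u=(\gamma(x)-\sigma-a)/b$ would produce the target system
$$\dot x_r=F(x_r)+G\gamma(x_r),\qquad x_r(0)=x(0).\tag{5}$$

**Assumption 2.** The function $\gamma$ is continuously differentiable, $\gamma(0)=0$, and the origin of (5) is globally asymptotically stable. Thus $\|x_r(t)\|\le\beta_0(\|x(0)\|,t)$ for some $\beta_0\in\mathcal{KL}$.

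We consider the two requirements
$$\|x(t)\|\le\beta(\|x(0)\|,t)+\mu,\tag{6}$$
$$\|x(t)-x_r(t)\|\le\mu.\tag{7}$$
Call such a requirement *achievable* if for every $R>0$ there is $k$ with the following property. For every $L$ and every $\mu>0$, one controller guarantees the requirement for all $t\ge0$, all $x(0)\in\mathcal B_R$ and all $(a,b)\in\mathcal U(k,L)$.

The plant is *robustly stabilizable* if (6) is achievable for some $\beta\in\mathcal{KL}$. The design $\gamma$ is *recoverable* if (7) is achievable. It is recoverable *with bounded control* if, in addition, $|u|$ has a bound independent of $\mu$.

### 2.3 Virtual Outputs

We regard vector fields as differential operators, so that $Xh$ is a Lie derivative and $\operatorname{ad}_XY=[X,Y]=XY-YX$. Let $\mathcal L_0$ be the real span of $G$ and all iterated brackets of $F$ and $G$ that contain $G$. Every field in $\mathcal L_0$ has a constant $\xi$-component. In particular, the $\xi$-component of
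$$G_i=(-\operatorname{ad}_F)^{\rho-i}G,\qquad 1\le i\le\rho,$$
is the $i$th unit vector.

Let $\mathcal V$ consist of the fields in $\mathcal L_0$ whose $\xi$-component is zero. Then $\mathcal L_0=\operatorname{span}\{G_1,\dots,G_\rho\}\oplus\mathcal V$. For $\ell\ge1$, let $\mathcal V_\ell$ consist of the members of $\mathcal V$ that are combinations of the above brackets with at most $\ell$ letters. For example,
$$V_0=\operatorname{ad}_F^\rho G\in\mathcal V_{\rho+1}.$$
A field in $\mathcal V$ differentiates only with respect to $\eta$. Hence
$$V(\sigma+a)=V\sigma,\qquad V\in\mathcal V.\tag{8}$$

Let $\mathcal O_\ell$ be the real span of the functions
$$X_1\cdots X_jV\sigma,\qquad j\ge0,\quad X_i\in\{F,G\},\quad V\in\mathcal V_\ell,\tag{9}$$
and let $\mathcal O=\bigcup_\ell\mathcal O_\ell$. We call the members of $\mathcal O$ *virtual outputs*. Two states *agree* on a family of functions if they have the same $\xi$ and every function in the family takes the same value at both. We write $x\sim x'$ if they agree on $\mathcal O$.

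**Lemma 1.** Let Assumption 1 hold, and let $\mathcal P$ be $\mathcal O$ or some $\mathcal O_\ell$.

(a) If two solutions of (4) with the same input agree on $\mathcal P$ at one time, they do so as long as both exist.

(b) For every ball there are $\theta_1,\dots,\theta_N\in\mathcal P$ such that two states in the ball agree on $\mathcal P$ if and only if $H=(\xi,\theta_1,\dots,\theta_N)$ takes the same value at both.

*Proof.* (a) For polynomial $v$ and $\theta\in\mathcal P$, the difference $\theta(x(t))-\theta(x'(t))$ is analytic in $t$. All its derivatives vanish at the given time, because $\mathcal P$ is closed under $F$ and $G$. Any other input is an $L^1$ limit of polynomials.

(b) The ring of functions that are real analytic near a compact cube is Noetherian [14]. Hence finitely many of the functions $\theta(\eta,\xi)-\theta(\eta',\xi)$, $\theta\in\mathcal P$, generate the same ideal as all of them. $\square$

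Let $\mathcal N=\{\eta:(\eta,0)\sim(0,0)\}$. By Lemma 1(a) with $v=0$, this closed set is invariant under the zero dynamics. We call
$$\dot\eta=f(\eta,0),\qquad\eta\in\mathcal N,\tag{10}$$
the *hidden zero dynamics*.

### 2.4 Masking

The next lemma shows that the uncertainty can conceal the difference between equivalent states, whatever the controller does.

**Lemma 2.** Let Assumption 1 hold. For every $r>0$ and $k\ge1$ there is a constant $L$ with the following property. Let $x(t)$ and $x'(t)$ be solutions of (4) with the same integrable input. Suppose they stay in $\mathcal B_r$ on $[0,T]$ and $x(0)\sim x'(0)$. Then there is a function $a$ such that $(a,1)\in\mathcal U(k,L)$ and
$$a(t,\xi(t))=\sigma(x(t))-\sigma(x'(t)),\qquad0\le t\le T.\tag{11}$$
The constant $L$ does not depend on $T$ or on the input.

*Proof.* We work with points $z=(t,\xi,\eta,\eta')$. The fields $F$, $G$ and their brackets have $\xi$-components independent of $\eta$. They therefore lift to this space by acting on $\eta$ and $\eta'$ in the same way, and the lift respects brackets. We keep the same symbols for the lifts and put
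$$\bar F=\partial_t+F,\qquad\pi(z)=(t,\xi),\qquad\tilde\sigma(z)=\sigma(\eta,\xi)-\sigma(\eta',\xi).$$
The two solutions define a curve $z(t)$. Fix a point $z_0=z(t_0)$ on it and let $\xi_0=\xi(t_0)$. By Lemma 1(a), the two states in $z_0$ are equivalent.

*Step 1: a local mask.* The Lie algebra generated by $\bar F$ and $G$ is spanned by $\bar F$, the $G_i$ and $\mathcal V$. By Nagano's theorem [15], $z_0$ lies on a connected, immersed, analytic manifold $\mathcal M$ whose tangent space at each point is spanned by these fields.

For $V\in\mathcal V$, the function $V\tilde\sigma$ and all its iterated derivatives along these fields are differences of virtual outputs, so they vanish at $z_0$. By analyticity, $V\tilde\sigma=0$ on $\mathcal M$. The restriction of $\pi$ to $\mathcal M$ is a submersion, and the kernel of its differential is spanned by $\mathcal V$. Hence, near $z_0$ in $\mathcal M$, the value of $\tilde\sigma$ depends only on $\pi(z)$.

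*Step 2: uniformity.* Let $e^{cX}$ denote the flow of $X$ at time $c$, and define
$$\Delta(t,\xi;z_0)=\tilde\sigma\big(e^{c_\rho G_\rho}\circ\cdots\circ e^{c_1G_1}\circ e^{(t-t_0)\bar F}(z_0)\big),\qquad c=\xi-e^{A(t-t_0)}\xi_0.\tag{12}$$
The argument of $\tilde\sigma$ lies in $\mathcal M$ and projects to $(t,\xi)$.

The flow of $G_\rho=G$ is a translation. So there is $d>0$, depending only on $r$, such that (12) is defined and jointly analytic in $(t,\xi,z_0)$ whenever the two states of $z_0$ lie in $\mathcal B_r$ and
$$|t-t_0|\le2d,\qquad|c_i|\le2d\quad(i<\rho),$$
with no restriction on $c_\rho$. Along the given curve, $c(t_0)=0$ and $\dot c_i=c_{i+1}$ for $i<\rho$, while $|c_\rho|\le2r$. Hence there is $\tau\in(0,d]$, depending only on $r$, such that $|c_i(t)|\le d$ for $i<\rho$ and $|t-t_0|\le\tau$. We claim that
$$\tilde\sigma(z(t))=\Delta(t,\xi(t);z_0),\qquad t\in[0,T],\quad|t-t_0|\le\tau.\tag{13}$$

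To see this, replace $v$ by a polynomial close to it in $L^1$, keeping $z(t_0)=z_0$. The new curve stays in the domain of $\Delta$ on this interval. Step 1 gives (13) for $t$ near $t_0$. Both sides are analytic in $t$, so they agree on the whole interval. Passing to the limit proves the claim.

*Step 3: gluing.* Multiply $\Delta$ by a fixed smooth cutoff in $c$. Choose it compactly supported in the above domain and equal to one when $|c_i|\le d$ for $i<\rho$ and $|c_\rho|\le2r$. Call the product $\bar\Delta$.

Take a smooth $\chi$, supported in $(-\tau/2,\tau/2)$, with $\sum_{j\in\mathbb Z}\chi(t-j\tau/2)=1$. Put $t_j=\min\{j\tau/2,T\}$ and
$$a(t,\xi)=\sum_{j=0}^{\lceil2T/\tau\rceil}\chi(t-j\tau/2)\,\bar\Delta(t,\xi;z(t_j)).$$
Then (13) gives (11). At most two terms are nonzero at any time. By compactness and time invariance, their derivatives of order at most $k$ have bounds that depend only on $r$ and $k$. $\square$

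**Remark 1.** Suppose $x(t)$ in Lemma 2 is a closed-loop solution for the uncertainty $(0,1)$. By (11), $x'(t)$ solves (1)–(3) for the uncertainty $(a,1)$, with the same $u$ and the same $y$. It is therefore a closed-loop solution under the same controller.

## 3 Main Result

### 3.1 Output Feedback

For a word $w=w_1\cdots w_j$ in the letters $0$ and $1$, write $|w|=j$ and $Z_w=Z_{w_1}\cdots Z_{w_j}$. We identify a binary sequence $p_1,\dots,p_q$ with the signal $p(t)=p_i$ on $[i-1,i)$. The following lemma combines the Chen–Fliess expansion [16] with the concatenation argument familiar from the theory of universal inputs [17].

**Lemma 3.** For every $m\ge1$ there are a binary sequence $p_1,\dots,p_q$ and constants $c_{w,i}$ and $K$ with the following property. Let $0<\varepsilon\le1$ and
$$\dot z=Z_0(z)+p(t/\varepsilon)Z_1(z),\qquad0\le t\le q\varepsilon.$$
Suppose that $Z_wh$ is $C^1$ for $|w|<m$, and that $t\mapsto Z_wh(z(t))$ has Lipschitz constant $\Lambda$ for $|w|=m$. Then
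$$\Big|Z_wh(z(0))-\varepsilon^{-|w|}\sum_{i=0}^qc_{w,i}\,h(z(i\varepsilon))\Big|\le K\Lambda\varepsilon,\qquad|w|\le m.\tag{14}$$

*Proof.* Let $\mathcal T$ be the finite-dimensional algebra of polynomials in noncommuting variables $e_0,e_1$, with words longer than $m$ set to zero. Put
$$g_0=\exp(e_0),\qquad g_1=\exp(e_0+e_1),\qquad S_0=1,\qquad S_i=g_{p_1}\cdots g_{p_i}.$$
Integrate along the solution $m$ times, and replace each innermost integrand by its initial value. This gives
$$h(z(i\varepsilon))=\sum_{|w|\le m}S_i(w)\,\varepsilon^{|w|}Z_wh(z(0))+O(\Lambda\varepsilon^{m+1}),\tag{15}$$
where $S_i(w)$ is the coefficient of $w$ in $S_i$. If $S_0,\dots,S_q$ span $\mathcal T$, the matrix $[S_i(w)]$ has a left inverse $[c_{w,i}]$, and (14) follows.

It remains to choose the sequence. The span of all products of $g_0$ and $g_1$, including the empty product, is a subalgebra. It contains $\log g_j$, which is a polynomial in $g_j$ because $g_j-1$ is nilpotent. It therefore contains $e_0$ and $e_1$ and equals $\mathcal T$. Since $S_q$ is invertible, the same products multiplied on the left by $S_q$ also span $\mathcal T$. Thus, if $S_0,\dots,S_q$ do not span $\mathcal T$, some extension of the sequence enlarges their span. Finitely many extensions suffice. $\square$

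The controller works in consecutive time intervals of equal length, called *frames*. It uses samples of $y$ and holds $u$ constant between samples.

**Lemma 4.** Let Assumption 1 hold. Let $\Omega$ be a closed ball, let $H=(\xi,\theta_1,\dots,\theta_N)$ with $\theta_i\in\mathcal O_\ell$, and let $k=\ell+1$. Given $L$ and $M_0$, there is $M$ with the following property.

For every $\nu>0$ and every sufficiently small frame length, there is a sampled-data scheme that accepts a command $v_c\in[-M_0,M_0]$ at the start of each frame. For all $(a,b)\in\mathcal U(k,L)$, and as long as $x$ stays in $\Omega$:

1. $|u|\le M$ and $|\dot\xi_\rho|\le M$;
2. $|\dot\xi_\rho-v_c|\le\nu$ on every frame after the first;
3. at the end of each frame, the scheme returns an estimate $\hat H$ that is within $\nu$ of $H(x(t))$ throughout that frame and the next.

*Proof.* Write each $\theta_i$ as a combination of terms (9), and let $V_1,\dots,V_J\in\mathcal V_\ell$ be the fields that occur. The scheme has two layers.

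*Inner layer.* Put $s=\sigma+a$. In the variables $(t,x)$, the plant has the vector field $Y_0+uY_1$, where
$$Y_0=\bar F+sG,\qquad Y_1=bG,\qquad\bar F=\partial_t+F.$$
We have
$$\xi_i=Y_0^{i-1}y,\qquad s=Y_0^\rho y,\qquad b=Y_1Y_0^{\rho-1}y.\tag{16}$$

Replacing $F$ by $\bar F$ does not change the brackets in $\mathcal L_0$. By (8), $V_j\sigma=V_js$ is therefore a combination of products of at most $\ell$ operators $\bar F,G$ applied to $s$. Substitute
$$G=\frac1bY_1,\qquad\bar F=Y_0-\frac sbY_1,$$
and use the product rule and (16). This expresses $V_j\sigma$ as a polynomial in $1/b$ and the functions $Y_wy$, $|w|\le m:=\rho+\ell$. The polynomial does not depend on $(a,b)$.

The functions $Y_wy$, $|w|\le m$, contain derivatives of $a$ and $b$ of order at most $\ell=k-1$. They are thus bounded and Lipschitz on $[0,\infty)\times\Omega$, uniformly over $\mathcal U(k,L)$, and they are $C^1$ for $|w|<m$.

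Take $p$ from Lemma 3 and divide time into blocks of length $q\varepsilon_1$. On the block starting at $t_0$, apply
$$u=\bar u+\delta_1\,p\big((t-t_0)/\varepsilon_1\big),\qquad0<\delta_1\le1.\tag{17}$$
Here $\bar u$ is constant on the block and $|\bar u|\le\bar M$, where $\bar M$ exceeds by one the supremum of $(M_0+1+|s|)/|b|$ over $t\ge0$, $\Omega$ and $\mathcal U(k,L)$. This gives property 1.

Apply Lemma 3 with $Z_0=Y_0+\bar uY_1$, $Z_1=\delta_1Y_1$ and $h=y$. The $Y_wy$ are known linear combinations of the $Z_wy$. So the samples of one block give estimates of $\xi$, $s$, $b$ and every $V_j\sigma$. Their errors are $O(\varepsilon_1)$ throughout that block and the next, with a constant that depends on $\delta_1$ but is uniform over $\mathcal U(k,L)$.

Let $v^*$ be a reference that is constant on each block and satisfies $|v^*|\le M_0+1$. Take $\bar u=0$ on the first block, and afterwards
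$$\bar u=\bar M\operatorname{sat}\!\left(\frac{v^*-\hat s}{\bar M\,\hat b}\right),\tag{18}$$
using the estimates from the preceding block. Quotients may be defined arbitrarily when $\hat b=0$, which does not occur for small $\varepsilon_1$.

Recall that $\dot\xi_\rho=s+bu$. Given any $\nu_1>0$, we can choose first $\delta_1$ and then $\varepsilon_1$ so that all estimation errors are below $\nu_1$, and $|\dot\xi_\rho-v^*|\le\nu_1$ after the first block.

*Outer layer.* Take a second sequence $p'$, of length $q'$, from Lemma 3. Choose its order at least as large as every $j$ occurring in the terms (9). On a frame of length $q'\varepsilon_2$ starting at $t_0$, set
$$v^*=v_c+\delta_2\,p'\big((t-t_0)/\varepsilon_2\big),\qquad\delta_2=\min\{1,\nu/2\}.\tag{19}$$

Suppose for a moment that $\dot\xi_\rho=v^*$ and that the samples of $\xi$ and $V_j\sigma$ are exact. Lemma 3, with $Z_0=F+v_cG$, $Z_1=\delta_2G$ and $h=V_j\sigma$, then gives $H$ with error $O(\varepsilon_2)$. This step involves only $f$ and $\sigma$, so it needs no further derivatives of $a$ or $b$. Fix $\varepsilon_2$ small enough that this error, plus the variation of $H(x)$ over two frames, is below $\nu/2$.

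By Gronwall's inequality, the samples supplied by the inner layer differ from these ideal samples by $O(\nu_1+\varepsilon_1)$. The estimator is a linear function of the samples, and its coefficients now have a fixed bound. Choosing $\nu_1$ and $\varepsilon_1$ small enough, with the block length dividing $\varepsilon_2$, gives properties 2 and 3. $\square$

**Remark 2.** The inner layer is a sampled counterpart of an extended high-gain observer, and (18) is the usual saturated cancellation [2]. Errors of size $\varepsilon_1^{m+1}$ in the samples of $y$ are absorbed by the remainder in (15). The scheme thus tolerates some measurement noise, but the tolerated level tends to zero with $\nu$.

### 3.2 Stability Recovery

**Theorem 1.** Under Assumption 1, consider the following statements.

(i) The plant (1)–(3) is robustly stabilizable.

(ii) There is $\beta\in\mathcal{KL}$ with this property. For every equivalence class $\mathcal E$ of $\sim$ and all $R,T,\mu>0$, one integrable input $v$ makes all solutions of (4) that start in $\mathcal E\cap\mathcal B_R$ satisfy (6) on $[0,T]$.

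(iii) The origin of the hidden zero dynamics (10) is globally asymptotically stable.

Then (i) and (ii) are equivalent, and they imply (iii). If Assumption 2 also holds, all three are equivalent in each of the following cases.

(a) The plant is linear in the internal state: $f=A_1(\xi)\eta+\phi_0(\xi)$ and $\sigma=C_1(\xi)\eta$.

(b) The linearization of (4) at the origin is controllable, and solutions of (1) have no finite escape time for bounded measurable $\xi(\cdot)$.

**Remark 3.** If $f$ and $\sigma$ are linear, all virtual outputs are constant. Then $\mathcal N=R^{n-\rho}$, and (iii) is the minimum phase condition. In case (a), $\mathcal N$ is a subspace, and (iii) says that the restriction of $A_1(0)$ to it is Hurwitz.

### 3.3 Proof of Theorem 1

*(i) implies (ii).* Take $\beta$ from (i). Fix $R$, $\mu\le1$ and $x_0\in\mathcal E\cap\mathcal B_R$, and let $k$ correspond to $R$. Put $r=\beta(R,0)+2$ and take $L$ from Lemma 2. Choose a controller that guarantees (6) for these data. Let $x(t)$ be a closed-loop solution from $x_0$ for the uncertainty $(0,1)$, and let $v=\dot\xi_\rho$.

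For any $x_0'\in\mathcal E\cap\mathcal B_R$, let $x'(t)$ solve (4) with this input. On every interval $[0,T']$ on which $x'$ stays in $\mathcal B_r$, Remark 1 shows that it is a closed-loop solution for an uncertainty in $\mathcal U(k,L)$. It therefore satisfies (6) there and lies in $\mathcal B_{r-1}$. Hence it never leaves $\mathcal B_r$, and it satisfies (6) for all $t$. The input $v$ does not depend on $x_0'$, which proves (ii).

*(ii) implies (i).* Fix $R$ and let $\Omega=\mathcal B_{\beta(R,0)+2}$. Take $H$ from Lemma 1(b) for $\mathcal O$ and $\Omega$. This determines $k$ in Lemma 4. Given $\mu\le\min\{1,R\}$, choose $\mu_1$ and $T$ with
$$\beta(3\mu_1,0)+2\mu_1\le\mu,\qquad\beta(R,T)\le\mu_1.$$

For each $h\in H(\mathcal B_R)$, the compact set $H^{-1}(h)\cap\mathcal B_R$ lies in one class. By (ii) and approximation, a polynomial input $v_h$ gives (6) on $[0,T]$, with $\mu_1$ in place of $\mu$, for all initial states in that set. By compactness and continuous dependence, there is $d_h>0$ such that the bound holds with $2\mu_1$ whenever
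$$x(0)\in\mathcal B_R,\qquad\|H(x(0))-h\|\le2d_h,\qquad\|v-v_h\|_{L^1[0,T]}\le d_h.\tag{20}$$
Cover $H(\mathcal B_R)$ by finitely many open balls with centers $h$ and radii $d_h/2$. Let $M_0$ bound the corresponding inputs on $[0,T]$.

Run the scheme of Lemma 4 in cycles of length $T$, each consisting of a whole number of frames. In the first frame of a cycle, command $v_c=0$. Then select a center $h$ with $\|\hat H-h\|\le d_h$, and command the sampled values of $v_h$ for the rest of the cycle, measuring time from the start of the cycle.

If $\nu$ and the frame length are small enough, such a center exists and (20) holds for every cycle that starts in $\mathcal B_R$. The state cannot leave $\Omega$ during the cycle. Indeed, continuing $v$ by $v_h$ after a first exit time would give an input satisfying (20), and the resulting bound keeps $x$ in the interior of $\Omega$.

Thus (6) holds during the first cycle, and $\|x(T)\|\le3\mu_1$. By induction, each later cycle starts and ends in $\mathcal B_{3\mu_1}$, and $\|x\|\le\beta(3\mu_1,0)+2\mu_1\le\mu$ during it. This proves (i).

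*(ii) implies (iii).* Apply (ii) to the class of the origin. The solution starting at the origin shows that $\|\xi(t)\|\le\mu$ on $[0,T]$. The solution starting at $(\eta_0,0)$, with $\eta_0\in\mathcal N$, has the same $\xi$. Letting $\mu\to0$ shows that the solution of (10) satisfies $\|\eta(t)\|\le\beta(\|\eta_0\|,t)$.

*(iii) implies (ii) in case (a).* Let $x^*$ be a point of least norm in the closed set $\mathcal E$. Let $x_r=(\eta_r,\xi)$ be the target trajectory from $x^*$, and take $v=\gamma(x_r(t))$.

All virtual outputs are affine in $\eta$. Choose finitely many whose $\eta$-gradients form a matrix $D(\xi)$ with $\ker D(0)=\mathcal N$. By (iii), the pair $(A_1(0),D(0))$ is detectable, so $A_1(0)-K_0D(0)$ is Hurwitz for some $K_0$.

For a solution starting at $x_0\in\mathcal E$, put $\tilde\eta=\eta-\eta_r$. Lemma 1(a) gives $D(\xi)\tilde\eta=0$, and so
$$\dot{\tilde\eta}=[A_1(\xi)-K_0D(\xi)]\tilde\eta.$$
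Moreover, $\|\xi(t)\|\le\beta_0(\|x_0\|,t)$ and $\|\tilde\eta(0)\|\le2\|x_0\|$. Use Gronwall's inequality until $\xi$ is small, and a quadratic Lyapunov function afterwards. This gives
$$\|\tilde\eta(t)\|\le\kappa(\|x_0\|)\,\|x_0\|\,e^{-ct},$$
where $c>0$ and the continuous nondecreasing function $\kappa$ do not depend on $\mathcal E$. Adding $\beta_0$ gives (ii).

*(iii) implies (ii) in case (b).* Take $x^*$ as before. Because the linearization is controllable, each $x$ near the origin can be steered to the origin in unit time, along a trajectory of size $O(\|x\|)$. Follow the target trajectory from $x^*$ into this neighborhood, steer to the origin, and then set $v=0$. The resulting trajectory is bounded by $\alpha(\|x^*\|)$ and vanishes for $t\ge T(\|x^*\|)$. Here $\alpha\in\mathcal K$, $T$ is nondecreasing, and neither depends on $\mathcal E$.

Apply this input to $x_0\in\mathcal E$ with $\|x_0\|\le r$. A forward complete system has bounded reachable sets for bounded initial states, inputs and times [18, Proposition 5.1]. So on $[0,T(r)]$ the solution is bounded by a number $\bar\alpha(r)$. By continuous dependence, $\bar\alpha(r)$ can be chosen to tend to zero with $r$. After time $T(r)$, Lemma 1(a) gives $\xi=0$ and $\eta\in\mathcal N$.

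By (iii), these solutions are uniformly stable, uniformly bounded and uniformly convergent to zero, with bounds independent of $\mathcal E$. They therefore have a common $\mathcal{KL}$ bound. $\square$

### 3.4 Trajectory Recovery

**Theorem 2.** Under Assumptions 1 and 2, the design $\gamma$ is recoverable if and only if
$$x\sim x'\quad\Longrightarrow\quad\gamma(x)=\gamma(x').\tag{21}$$
In that case it is recoverable with bounded control by a sampled-data controller. If $\gamma$ takes equal values at any two states that agree on $\mathcal O_\ell$, then $k=\ell+1$ works for every $R$.

### 3.5 Proof of Theorem 2

*Necessity.* Let $x_0\sim x_0'$ lie in $\mathcal B_R$, and let $k$ correspond to $R$. Put $r=\beta_0(R,0)+2$ and take $L$ from Lemma 2. For $\mu\le1$, choose a controller that guarantees (7).

Let $x(t)$ be a closed-loop solution from $x_0$ for the uncertainty $(0,1)$. Let $x'(t)$ solve (4) from $x_0'$ with the same $v$. As in the first part of the preceding proof, Remark 1 shows that $x'$ stays in $\mathcal B_{r-1}$ and satisfies (7).

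The two solutions have the same $\xi$. Hence the $\xi$-components of the target trajectories from $x_0$ and $x_0'$ differ by at most $2\mu$. Since $\mu$ is arbitrary, they coincide. Differentiating the last component at $t=0$ gives $\gamma(x_0)=\gamma(x_0')$.

*Sufficiency.* Fix $R$ and let $\Omega=\mathcal B_{\beta_0(R,0)+2}$. Take $H$ from Lemma 1(b), using $\mathcal O$ in general and $\mathcal O_\ell$ for the last assertion of the theorem. This determines $k$.

On $\Omega$, the function $\gamma$ is constant on the level sets of $H$. Since $\Omega$ is compact, $\gamma=\Gamma\circ H$ there for a continuous $\Gamma$. Extend $\Gamma$ to a continuous function of compact support. Run the scheme of Lemma 4 with $M_0=\max|\Gamma|$, with $v_c=0$ on the first frame, and afterwards with
$$v_c=\Gamma(\hat H).$$
The resulting bound on $u$ is independent of $\mu$.

While $x\in\Omega$, the closed loop satisfies
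$$\dot x=F(x)+G[\gamma(x)+d(t)].$$
The perturbation $d$ is bounded on the first frame. Afterwards $|d|\le\nu+\omega(\nu)$, where $\omega$ is a modulus of continuity of $\Gamma$. Thus $\sup_t\int_t^{t+1}|d|$ can be made as small as desired, uniformly over $\mathcal U(k,L)$.

Given $\mu\le\min\{1,R\}$, choose $r_0$ and $T$ with
$$\beta_0(2r_0,0)+2r_0\le\mu,\qquad\beta_0(R,T)\le r_0.$$
By Gronwall's inequality, we can make $d$ so small that the following holds. On any interval of length $T$ at whose start $x\in\mathcal B_R$, the solution stays within $r_0$ of the target trajectory from the same point. In particular, it stays in the interior of $\Omega$.

This proves (7) on $[0,T]$. By induction, $\|x(jT)\|\le2r_0$ for every $j\ge1$. Hence, for $t\ge T$,
$$\|x(t)-x_r(t)\|\le\|x(t)\|+\|x_r(t)\|\le\beta_0(2r_0,0)+2r_0\le\mu.\qquad\square$$

**Remark 4.** The control signal is recovered too, because $u-(\gamma(x)-\sigma-a)/b=d/b$ is uniformly small after the first frame. If measurements are exact and the sampling period may decrease with time, one also obtains $x(t)\to0$. Restart the scheme at times at least one unit apart, with $\nu$ and the frame length tending to zero. Then $\int_t^{t+1}|d|\to0$, and the last argument eventually applies with any $r_0$.

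### 3.6 Unstable Zero Dynamics

Changing $\sigma$ changes neither the zero dynamics nor the target system. An arbitrarily small change can nevertheless remove the obstruction to recovery.

**Theorem 3.** Let Assumptions 1 and 2 hold, and suppose that $\frac{\partial f}{\partial\eta}(0,0)$ has an eigenvalue with positive real part.

(a) For Lebesgue almost every polynomial $\psi(\eta)$ of degree at most $4n+1$, the plant with $\sigma$ replaced by $\sigma+\psi$ has the following property. Every design that satisfies Assumption 2 is recoverable with bounded control, and $k=\rho+2$ works for every $R$.

(b) Suppose that $f$ depends on $\xi$ only through $y$. Then, for any $\sigma$ and any $R>0$, no design that satisfies Assumption 2 is recoverable with bounded control and $k=\rho+1$.

### 3.7 Proof of Theorem 3

(a) We first show that $V_0(0)\ne0$. Let $J=\frac{\partial F}{\partial x}(0)$, so that $V_0(0)=(-J)^\rho G$. If this vector were zero, the controllable subspace of $(J,G)$ would be spanned by $G,\dots,J^{\rho-1}G$. That subspace is complementary to the $J$-invariant subspace $\{\xi=0\}$. All eigenvalues of $\frac{\partial f}{\partial\eta}(0,0)$ would then be uncontrollable, and so would be eigenvalues of the linearization of (5). This contradicts Assumption 2.

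Next we use a dimension count of the kind used in [19] and [20]. Let $U$ be the set of pairs $x=(\eta,\xi)$, $x'=(\eta',\xi)$ with $\eta\ne\eta'$ and $V_0(x)\ne0$. It is an open subset of $R^{2n-\rho}$. Define $\Phi(x,x',\psi)\in R^{2n}$ by
$$\Phi_j=V_0^j(\sigma+\psi)(x)-V_0^j(\sigma+\psi)(x'),\qquad1\le j\le2n.$$

For a pair in $U$, choose a linear function $\lambda$ of the internal state with $\lambda(\eta)\ne\lambda(\eta')$ and $V_0\lambda(x)\ne0$. Consider
$$\psi_i=(\lambda-\lambda(\eta))^i\,(\lambda-\lambda(\eta'))^{2n+1},\qquad1\le i\le2n.$$
These polynomials have degree at most $4n+1$. For $j\le2n$ we have $V_0^j\psi_i(x')=0$, while $V_0^j\psi_i(x)$ is zero for $j<i$ and nonzero for $j=i$. So the derivative of $\Phi$ with respect to $\psi$ is onto.

The zero set of $\Phi$ is therefore a manifold whose dimension is $\rho$ less than that of the space of polynomials. Its projection to that space has measure zero. Fix $\psi$ outside this projection.

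Suppose that two distinct states $x_0,x_0'$ agree on the family $\mathcal O_{\rho+1}$ of the perturbed plant. Apply any polynomial input to both. For small $t$, the two states remain distinct and, by Lemma 1(a), agree on $\mathcal O_{\rho+1}$. This family contains every $V_0^j(\sigma+\psi)$, $j\ge1$. By the choice of $\psi$, it follows that $V_0(x(t))=0$ for small $t$. By analyticity, this holds as long as $x(t)$ exists.

Approximating $\gamma(x_r(t))$ by polynomials on compact intervals shows that $V_0$ vanishes along the target trajectory from $x_0$. That trajectory tends to the origin, which contradicts $V_0(0)\ne0$.

Thus states that agree on $\mathcal O_{\rho+1}$ are equal. Theorem 2 now applies to every design, with $\ell=\rho+1$.

(b) Suppose that, for some $R$, $L$ and $M$ and every $\mu\le1$, a controller with $|u|\le M$ guarantees (7) over $\mathcal U(\rho+1,L)$. Let $x(t)$ be a closed-loop solution from the origin for the uncertainty $(0,1)$. Then $\|x\|\le\mu$, and $v=\dot\xi_\rho$ has a bound independent of $\mu$.

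Let $\dot\eta'=f(\eta',y)$ with $\eta'(0)=\eta_0'$ small. On $[0,2]$ we have $\|\eta'-\eta\|=O(\|\eta_0'\|)$, uniformly in $\mu$. Define
$$a(t,\xi)=\chi(t,\xi)\,[\sigma(\eta(t),\xi)-\sigma(\eta'(t),\xi)],$$
where $\chi$ is a fixed smooth cutoff. It is compactly supported in $\{t<2\}$ and equals one for $0\le t\le1$, $\|\xi\|\le1$.

The time derivatives of $\eta$ up to order $\rho+1$ are smooth functions of $(\eta,\xi,v)$, and $v$ appears only at the highest order. Those of $\eta'$ are the same functions of $(\eta',\xi,v)$. So the derivatives of $a$ up to order $\rho$, and their Lipschitz constants, are $O(\|\eta_0'\|)$, uniformly in $\mu$. Hence $(a,1)\in\mathcal U(\rho+1,L)$ for all sufficiently small $\eta_0'$.

For this uncertainty, $(\eta'(t),\xi(t))$ is a closed-loop solution on $[0,1]$. The $\xi$-component of the target trajectory from $(\eta_0',0)$ is therefore bounded by $2\mu$ on $[0,1]$. Letting $\mu\to0$ gives $\gamma(\eta_0',0)=0$ for all small $\eta_0'$. Near the origin, solutions of the zero dynamics are then solutions of (5). Since the zero dynamics are unstable, this contradicts Assumption 2. $\square$

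## 4 Example

Consider an uncertain version of the example in [7]:
$$\dot\eta=\xi+\eta\cos\xi,\qquad\dot\xi=\eta+a(t,\xi)+b(t,\eta,\xi)u,\qquad y=\xi.\tag{22}$$
In [7], $a=\xi^2$ and $b=1$ are known. The zero dynamics $\dot\eta=\eta$ are unstable. The state feedback of [7] corresponds to
$$\gamma=-3\eta-3\xi-2\eta\cos\xi.$$
It satisfies Assumption 2, since $W=\frac12\eta^2+\frac12(\xi+2\eta)^2$ has derivative $-(2-\cos\xi)\eta^2-(\xi+2\eta)^2$ along (5).

Here $\sigma=\eta$, and the signal extracted by an extended high-gain observer is corrupted by the uncertainty. However, the field $V=[G,F]=(1-\eta\sin\xi)\,\partial_\eta$ belongs to $\mathcal V_2$. It gives the virtual outputs
$$\theta_1=V\sigma=1-\eta\sin\xi,\qquad\theta_2=GV\sigma=-\eta\cos\xi,$$
and
$$\eta=(1-\theta_1)\sin\xi-\theta_2\cos\xi.$$
By Theorem 2, the full state feedback trajectories are recoverable with bounded control when $a$ and $b$ have three bounded derivatives. By Theorem 3(b), two are not enough.

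The linearized internal dynamics behave differently. If the first equation of (22) is replaced by $\dot\eta=\xi+\eta$, all virtual outputs are constant. By Theorem 1, this plant is not robustly stabilizable, however large $k$ is taken. Changing its coupling term to $\sigma=\eta+c\eta^2$, with any $c\ne0$, gives $V\sigma=1+2c\eta$. Every stabilizing design is then recoverable again.

Finally, add to (22) a state $\dot\zeta=\lambda\zeta+\xi$ and take $\sigma=\eta+\zeta$. The virtual outputs determine $\eta$ and do not depend on $\zeta$, so the hidden zero dynamics are $\dot\zeta=\lambda\zeta$. For $\lambda\ge0$, Theorem 1 rules out robust stabilization. For $\lambda<0$, the above $\gamma$ satisfies Assumption 2 and (21), and is recoverable. The unstable zero at $1$ plays no part in this criterion.

## 5 Conclusions

For analytic single-input, single-output normal forms with matched uncertainty of the class $\mathcal U(k,L)$, we characterized both semi-global practical stabilization and trajectory recovery by output feedback. The relevant information about the internal state is carried by Lie derivatives of the coupling term. A small probing signal measures them, and the uncertainty can conceal everything else. For stabilizable plants with an open right-half-plane zero, almost every polynomial perturbation of the coupling term makes this information complete, provided the uncertainty has $\rho+2$ bounded derivatives.

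The construction relies on fast sampling and accurate measurements. The best accuracy attainable at a given noise level remains to be determined, as does the effect of uncertainty in the internal dynamics.
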